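# A Data Complexity Dichotomy for Base-Covered Rules over Linear-Ordered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Amarilli, Benedikt, Bourhis and Vanden Boom proved that query answering under guarded constraints remains decidable when some relations must be linear orders, provided that order atoms in rule bodies and queries are covered by ordinary atoms. The data complexity is coNP-complete in the worst case. We determine it for each individual set of rules and query.

Fix a finite set of base-covered frontier-guarded rules, with disjunctive heads allowed, and a base-covered union of conjunctive queries. We show that entailment over unrestricted models is in PTIME or is coNP-complete, and we give a decidable criterion for the two cases. The arity and the number of orders are arbitrary. The input facts may use every relation of the signature, including the orders, and our hardness proofs depend on this. One algorithm solves all tractable cases: it builds the orders greedily, and justifies each step by solving a finite-domain constraint satisfaction problem.

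## 1. Introduction

In *query answering*, we are given facts, constraints and a query, and must decide whether the query holds in every completion of the facts that obeys the constraints. When the data carries dates, prices or priorities, the constraints refer to linear orders, which guarded rules cannot axiomatize.

Amarilli, Benedikt, Bourhis and Vanden Boom (2018) identified a condition, *base-coveredness*, under which linear orders can be added without losing decidability. They also found a cost. Frontier-guarded rules have polynomial data complexity, but with a linear order a single conjunctive query can be coNP-hard. This leaves the question of *which* rules and queries are hard. The following example shows that the answer can turn on a single rule.

**Example 1.1.** Give each edge a Boolean value, and allow the value 1 only on edges that point backwards:

$$E(x,y)\to \mathit{Zero}(x,y)\vee \mathit{One}(x,y),\qquad \mathit{One}(x,y)\to y<x .$$

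Add rules saying that a fact $\mathit{Eq}(x,y_1,y_2,y_3)$ implies the three edges $E(x,y_i)$, and that their values sum to 0 modulo 2. The query asks for an edge with both values.

The query is *not* entailed exactly when the elements can be scheduled so that each solves its own linear system using earlier elements only. Greedy scheduling with Gaussian elimination decides this in polynomial time.

Now add the rule $\mathit{Zero}(x,y)\to x<y$. The facts $\mathit{Eq}(x,y_1,y_2,y_3)$ and $\mathit{One}(x,y_3)$ then say that $x$ lies between $y_1$ and $y_2$. Satisfying betweenness constraints is NP-hard (Opatrny, 1979), so entailment becomes coNP-hard.

In this work we locate the boundary for all base-covered frontier-guarded rules and all base-covered queries.

### 1.1 State of the Art

We first review results without orders. Bienvenu, ten Cate, Lutz and Wolter (2014) connected the data complexity of individual ontology-mediated queries to constraint satisfaction problems (CSPs). For the description logic $\mathcal{ALC}$, a dichotomy follows from the finite-domain CSP dichotomy of Bulatov (2017) and Zhuk (2020).

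For guarded constraints, the same connection leads to problems in which *tuples* are coloured so as to avoid forbidden patterns. There are dichotomies for particular families of patterns (Barsukov, Mottet, & Perinti, 2025) and for certain hypergraph problems (Mottet, Nagy, & Pinsker, 2024). We know of no published dichotomy for all such problems, even when colours may be prescribed in the input. Hernich, Lutz, Papacchini and Wolter (2020) classify ontologies in fragments of guarded logic, but they quantify over all queries.

We next turn to orders. Bodirsky and Kára (2010) classified the CSPs whose relations are definable in $(\mathbb Q,<)$, and Bodirsky, Jonsson, Martin, Mottet and Semanišinová (2024) treated products of orders. In those problems a solution only places the elements in order. In ours it also chooses facts on tuples, and the two choices constrain each other. Kun and Nešetřil (2025) showed that ordering a graph so as to avoid finitely many ordered subgraphs has no dichotomy, unless P = NP. Their patterns may compare non-adjacent vertices, which base-coveredness forbids.

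### 1.2 Contributions

Our main result is a dichotomy. *For fixed base-covered frontier-guarded rules, possibly disjunctive, and a fixed base-covered union of conjunctive queries, query answering over linear orders is in PTIME or is coNP-complete.* We follow the conventions of Amarilli et al.: models may be infinite, rules have no constants, and the input may contain facts over every relation.

The criterion is decidable. It asks for three kinds of local operations on solutions, summarized in Figure 1. The proof has three parts.

- **An algorithm.** We build each order one element at a time. To test a proposed prefix, we search for a local transformation that would turn *any* solution into one with that prefix. This search is a tractable finite-domain CSP, although the rest of the order is unknown.
- **Hardness from the orders.** If solutions cannot be spliced along prefixes or along suffixes, then the input can express a disjunction of two independent comparisons.
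- **Hardness from the facts.** If the finite-domain CSP obtained by fixing the orders is hard, then so is query answering. The obstacle here is that the variables of that CSP are tuples, which share elements. We show that the hard information can be moved off all but a fixed set of elements. A Ramsey construction can then be applied locally, at polynomial cost.

| Condition | Operation on solutions | Use in the algorithm | If it fails for the maximal types |
|---|---|---|---|
| (T1) | retraction | restricts the types considered | it never fails |
| (T2) | cyclic, with the orders fixed | solves finite-domain CSPs | reduction from 3-colourability |
| (T3) | splice of two orders | extends a prefix or suffix | reduction from 3SAT |

*Figure 1: The tractability criterion (Definition 2.4). Maximal types are defined in Section 4.1.*

### 1.3 Organization

Section 2 defines the problem and states the theorem. Section 3 gives the algorithm, and Section 4 proves hardness. Two combinatorial lemmas are proved in the appendices.

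## 2. Preliminaries

We fix a finite signature of *base relations*, of any arity, and *order relations* $<_1,\dots,<_n$, with $n\ge1$. An *$n$-order* on a set is a tuple of $n$ strict linear orders. Two $n$-orders that agree on the intersection of their domains have a common extension. We use this fact without comment.

### 2.1 Problems Considered

A conjunctive query (CQ) is *covered* if it has no equality atoms and the variables of each of its order atoms occur together in one of its base atoms. A *covered rule* is a constant-free sentence

$$\forall \vec x\,(\beta\to\psi_1\vee\dots\vee\psi_m),\qquad m\ge 0 .$$

Here $\beta$ is a covered conjunction of atoms, the $\psi_i$ are arbitrary CQs, and some base atom of $\beta$ contains all free variables of the head. For $m=1$ these are the base-covered frontier-guarded TGDs of Amarilli et al.

Fix a finite set $\Sigma$ of covered rules and a union $Q$ of Boolean covered CQs. We view $\neg Q$ as further rules with $m=0$. A *model* is a finite or infinite set of facts that satisfies all these rules, and in which every $<_j$ is a strict linear order. An *instance* is a finite set of facts over the whole signature. It is *consistent* if it is contained in a model.

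The problem $\mathsf{QAlin}(\Sigma,Q)$ asks whether a given instance entails $Q$ under $\Sigma$ over linear orders. It is the complement of consistency.

### 2.2 Types and Solutions

Let $w$ bound the arities and the number of variables in each rule body, including those coming from $Q$. A set of elements is *guarded* if it is empty or if its members occur together in a base fact.

The *type* of a guarded set $U$ in a model consists of:

- the $n$-order on $U$;
- all pairs $(q,\nu)$, where $q$ is a covered CQ with at most $w$ variables, and $\nu$ is a partial map from its variables to $U$ that extends to a match of $q$ in the model.

Up to renaming there are finitely many types. The type of $U$ determines the types of its subsets. The type of the empty set is the *global type*.

The guarded sets of an instance are its *faces*, and a *typing* assigns a type to each face. Let $Y$ be a set of elements that occur in base facts. A typing is *realizable on $Y$* if some map from $Y$ to a model sends each face $U\subseteq Y$ bijectively to a guarded set of the assigned type.

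A *solution* of an instance $F$ consists of an $n$-order on its elements and a typing, such that:

- the $n$-order contains the order facts of $F$ and agrees with the types;
- each base fact of $F$ is recorded in the type of its set of elements;
- the typing is realizable on every $Y$ of size at most $w$.

The next lemma is a standard amalgamation argument, proved in Appendix A.

**Lemma 2.1 (Gluing Lemma).**

(a) *Let $M_1,M_2$ be models whose domains intersect in a set that is guarded, with the same type, in both. Then every way of extending their orders to $M_1\cup M_2$ gives a model in which all guarded sets keep their types.*

(b) *The solutions of $F$ are exactly the $n$-orders and typings induced by the models containing $F$.*

By (b), consistency is in NP. By (a) and (b), solutions can be combined as follows.

**Corollary 2.2.** *Suppose two instances share only the elements of a common face, possibly empty, and elements that occur in no base fact. Take solutions of the two that agree on the type of this face and on the $n$-order of the shared elements. They extend to a solution of the union.*

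### 2.3 Patches and Local Operations

A *patch* is an instance made of at most $2^w$ base facts. The faces inside any $w$ elements of $F$ are all faces of a single patch $P\subseteq F$. Hence an $n$-order and a typing form a solution of $F$ if and only if they respect the order facts and restrict to a solution of every patch $P\subseteq F$.

We fix a prime $p$ larger than the number of solutions of any patch. An operation is *cyclic* if its value does not change when its arguments are rotated.

**Definition 2.3.** A *local operation* takes a patch $P$ and some solutions of $P$, possibly with a marked set of elements, and returns a solution of $P$. It commutes with renaming. The type it returns on a face $U$ depends only on the types of $U$ in the arguments and on the marked part of $U$, and not on $P$.

Let $\omega$ be an $n$-order and $I$ a sequence of distinct elements. We write $I\cdot_j\omega$ for the result of moving $I$, as listed, to the front of the $j$-th order of $\omega$. Members of $I$ outside the domain of $\omega$ are ignored.

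A *front splice* for $j$ is a binary local operation of the following form. Its arguments have $n$-orders $\pi$ and $\omega$, and an initial segment $I$ of the $j$-th order of $\pi$ is marked. Its result has $n$-order $I\cdot_j\omega$. A *back splice* is defined symmetrically, with final segments.

For a set $\mathcal T$ of types closed under renaming, a *$\mathcal T$-solution* is a solution that uses only types from $\mathcal T$.

**Definition 2.4.** The pair $(\Sigma,Q)$ is *tame* if there is a set $\mathcal T$ such that:

- **(T1)** some unary local operation maps every solution of a patch to a $\mathcal T$-solution with the same $n$-order;

and, for each global type $a\in\mathcal T$, the $\mathcal T$-solutions of patches with global type $a$ are closed under:

- **(T2)** a cyclic local operation of arity $p$, which is defined when its arguments have the same $n$-order and which keeps that $n$-order;
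- **(T3)** a front splice or a back splice for $j$, for each $j\le n$.

We can now state our main result.

**Theorem 2.5.** *Let $\Sigma$ be a finite set of covered rules and $Q$ a union of Boolean covered CQs, and let instances range over the whole signature. If $(\Sigma,Q)$ is tame, then $\mathsf{QAlin}(\Sigma,Q)$ is in PTIME. Otherwise it is coNP-complete. It is decidable whether $(\Sigma,Q)$ is tame.*

### 2.4 Algebraic and Combinatorial Tools

We use four published results.

1. The CSP of a finite structure with a cyclic polymorphism of arity at least 2 is in PTIME (Bulatov, 2017; Zhuk, 2020).
2. Let $\mathcal C$ be a clone of idempotent operations on a set with fewer than $p$ elements. Then $\mathcal C$ contains a cyclic operation of arity $p$, or has a clone homomorphism to the projections (Taylor, 1977; Barto & Kozik, 2012). Such a homomorphism assigns to each $f$ an argument position $d(f)$. The $i$-th projection gets $i$, and $d(f(g_1,\dots,g_m))=d(g_{d(f)})$.
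3. For each finite alphabet $E$ and number of colours, there is $N$ such that every colouring of $E^N$ has a monochromatic combinatorial line (Hales & Jewett, 1963).
4. Finite sets with a fixed number of linear orders and a marked subset form a Ramsey class (see Bodirsky, 2014). Thus, given such a structure $W_0$, a size bound and a number of colours, there is a structure $W$ with the following property. Every colouring of the subsets of $W$ within the size bound has a copy of $W_0$ in which isomorphic subsets have the same colour.

## 3. Tractability Results

**Theorem 3.1.** *If $(\Sigma,Q)$ is tame, then consistency is in PTIME.*

A local operation can be applied to all patches of an instance at once, and the results agree on shared faces. By (T1), a consistent instance therefore has a $\mathcal T$-solution. We try each global type $a\in\mathcal T$ in turn. For the rest of this section, "solution" means $\mathcal T$-solution with global type $a$.

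### 3.1 Solving with Prescribed Orders

In an *ordered system*, each variable comes with a patch and an $n$-order on its elements. It ranges over the solutions of that patch with that $n$-order. Each constraint requires two variables to give the same type to a face common to their patches. The $n$-orders of different variables need not have a common extension.

**Lemma 3.2.** *Satisfiability of ordered systems is in PTIME.*

*Proof.* Up to renaming, there are finitely many domains and finitely many constraint relations. So an ordered system is an instance of a fixed finite CSP over the disjoint union of the domains.

The operation of (T2) acts on each domain, and by locality it preserves the constraint relations. Extend it by a constant value to tuples that mix domains. This gives a cyclic polymorphism, so Tool 1 applies. ∎

### 3.2 Testing a Prefix

Suppose there is a front splice for $j$. Let $F$ be an instance and $I$ a sequence of distinct elements of $F$. Call $I$ *admissible* if, for every fact $x<_jy$ of $F$ with $y$ in $I$, the element $x$ precedes $y$ in $I$.

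We define an ordered system $\mathrm{Test}_j(F,I)$ whose solutions are *maps* between solutions of patches. Searching for such maps is an idea used for finite-domain CSPs by Maróti (2011). Its benefit here is that each argument determines the order of its image.

- For each patch $P\subseteq F$ and each solution $s$ of $P$, with any $n$-order $\omega$, there is a variable $\varphi(P,s)$. It ranges over the solutions of $P$ with $n$-order $I\cdot_j\omega$.
- Whenever $s$ and $s'$ give the same type to a common face of $P$ and $P'$, so must $\varphi(P,s)$ and $\varphi(P',s')$.

This system has polynomial size.

**Lemma 3.3 (Prefix Lemma).** *Suppose that $F$ has a solution and that $I$ is admissible. Then $\mathrm{Test}_j(F,I)$ is satisfiable if and only if $F$ has a solution whose $j$-th order begins with $I$. In that case, whenever $\omega$ is the $n$-order of a solution of $F$, so is $I\cdot_j\omega$.*

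*Proof.* Let $s_1$ be a solution of $F$ whose $j$-th order begins with $I$. Define $\varphi(P,s)$ as the splice of $s_1|_P$ and $s$, with the members of $I$ marked. The constraints hold by locality.

Conversely, let $\varphi$ satisfy the system, and let $s$ be a solution of $F$ with $n$-order $\omega$. The solutions $\varphi(P,s|_P)$ agree on shared faces, and all are ordered by $I\cdot_j\omega$. This $n$-order respects the order facts, because $\omega$ does and $I$ is admissible. So we have a solution of $F$. ∎

### 3.3 Concluding the Proof of Theorem 3.1

We handle $j=1,\dots,n$ in turn. Suppose $j$ has a front splice; the other case is symmetric. Start with $I$ empty. While some element is missing from $I$, append any $x$ such that $Ix$ is admissible and $\mathrm{Test}_j(F,Ix)$ is satisfiable. If there is no such $x$, reject this global type.

Once all orders are built, use Lemma 3.2 to check that $F$ has a solution with these orders, taking one variable per patch.

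The final check makes the algorithm sound. For completeness, suppose $F$ has a solution. We maintain the invariant that some solution has the completed orders as its first $j-1$ orders, and has a $j$-th order beginning with $I$. The next element in that solution passes the test, so the algorithm does not get stuck. By the last claim of the Prefix Lemma, any element that passes the test preserves the invariant. ∎

## 4. Hardness Results

**Theorem 4.1.** *If $(\Sigma,Q)$ is not tame, then consistency is NP-hard.*

We first choose $\mathcal T$ and show that (T1) always holds for it. We then give a reduction for the failure of (T3), and another for the failure of (T2).

### 4.1 Pinning Types

A *gadget* at $U$ is an instance that has $U$ as a face. It *admits* a type $t$ if one of its solutions gives $U$ the type $t$. Write $t\preceq t'$ if every gadget that admits $t$ admits $t'$.

This relation is antisymmetric. Indeed, take a model in which $U$ has type $t$. Keep a fact guarding $U$, the order facts on $U$, and one match for each pair $(q,\nu)$ of $t$. The resulting gadget admits $t$, and every type it admits contains $t$. This is where we need instances to use all relations.

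From now on, $\mathcal T$ is the set of $\preceq$-maximal types, and we call $\mathcal T$-solutions *maximal*.

**Lemma 4.2 (Pinning Lemma).** *Each maximal type has a* pin, *that is, a gadget that admits this type and no other. Every consistent instance has a maximal solution.*

*Proof.* Let $t$ be maximal. For each $t'\neq t$, choose a gadget that admits $t$ but not $t'$. Glue these along $U$. By Corollary 2.2 the result admits $t$, and it admits nothing else.

Now process the faces of a consistent instance one at a time. Viewed as a gadget at the current face, the current instance admits some type, and hence some maximal type. Glue on the pin of that type, which preserves consistency. A solution of the final instance restricts to a maximal solution of the original one. ∎

### 4.2 Diagrams and Their Unfoldings

In a reduction we would like to place several independent faces on the same tuple, and to impose only the patches that we choose. An instance permits neither: a face has one type, and overlapping facts create unintended matches of rule bodies. Diagrams permit both.

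A *diagram* $J$ has a finite set of *positions*, a set $K$ of positions called the *kernel*, and a list of patches whose elements are positions. A patch may be listed many times, and each listed patch has $K$ as a face. Each face of each listed patch carries a *label*. A label determines the face, as a set of positions, and the labels of its subsets. The face $K$ always has the same label.

A *solution* of $J$ assigns a type to each label, so that each listed patch receives the typing of one of its solutions. The *degree* of $J$ is the largest number of listed patches containing a position outside $K$.

**Lemma 4.3 (Unfolding Lemma).** *Fix $\Delta$. Given a diagram $J$ of degree at most $\Delta$, we can compute in polynomial time an instance $\widehat J$ that is a union of copies of the listed patches, all sharing $K$. Each element of $\widehat J$ inherits a unique position, and each face a unique label. Moreover:*

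(i) *Every solution of $J$ induces a typing of $\widehat J$ that is realizable on all sets of at most $w$ elements.*

(ii) *For every typing of $\widehat J$, we can choose one copy of each listed patch so that the following holds. Among the faces of the chosen copies that contain $K$, those with the same label have the same type.*

The proof is in Appendix B. We use (i) in the following form. If a solution of $J$ agrees with an $n$-order on the positions, then it yields a solution of $\widehat J$, by ordering the elements by position and breaking ties arbitrarily.

It suffices to construct local operations over one finite set at a time. Let $W$ be a finite set that carries the $n$-orders of the arguments and, for a splice, a marked segment. A *$W$-operation* is defined like a local operation, with two differences. It applies only to patches on $W$ and to arguments ordered and marked as in $W$. It also need not commute with renaming, so its action on a face may depend on the face.

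**Lemma 4.4.** *If $W$-operations of one of the kinds in Definition 2.4 exist for every $W$, then a local operation of that kind exists.*

*Proof.* Consider two patches, with arguments that agree on a common face and no other shared elements. Their orders and marks extend to the union of their elements. Let $W_0$ contain a copy of each of the finitely many such unions.

Apply Tool 4, colouring a subset by the action of a $W$-operation on the patches with exactly these elements. For a splice, first move the marked elements of $W$ to the appropriate end of the relevant order. This preserves all copies of $W_0$ and of its substructures.

On the resulting copy of $W_0$, the operation commutes with renaming, so it defines an operation on all patches. It is local by the choice of $W_0$. ∎

**Proposition 4.5.** *The maximal types satisfy (T1).*

*Proof.* Fix an $n$-ordered set $W$ and a global type. Form a diagram with positions $W$ and empty kernel, as follows. List each patch on $W$ once for each of its solutions $s$ that is ordered as $W$ and has this global type. Label a face $U$ by $(U,s(U))$.

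Unfold the diagram, and add order facts that order the elements by position. By (i) this instance is consistent, so it has a maximal solution. The copies chosen by (ii) define a $W$-operation for the given global type. Do this for every global type and apply Lemma 4.4. ∎

### 4.3 Hardness from the Orders

**Proposition 4.6.** *If (T3) fails for a maximal global type $a$, then consistency is NP-hard.*

A *terminal* of an instance is an element that occurs in no base fact. A set $S$ of $n$-orders on a finite set $Z$ is *definable* if there is an instance with terminals $Z$ whose solutions of global type $a$ induce exactly $S$ on $Z$. By Corollary 2.2, definable sets are closed under renaming, projection and conjunction, and under adding terminals and order facts.

A *swap* exchanges two elements that are adjacent in one of the $n$ orders. Two swaps are *independent* if they act on different orders or on disjoint pairs. A *corner* of $S$ is an $n$-order $\pi\notin S$ with two independent swaps, each of which takes $\pi$ into $S$.

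**Lemma 4.7 (Corner Lemma).** *If some definable set has a corner, then consistency is NP-hard.*

*Proof.* Let the swapped pairs be $x<_jy$ and $u<_lv$. Add to the defining instance all other comparisons of $\pi$, as facts. The resulting instance $\Gamma$ enforces $y<_jx\ \vee\ v<_lu$, and each disjunct can hold without the other.

We reduce from 3SAT. Start with the pin of $a$. For each propositional variable, create two terminals, whose relative position in $<_j$ gives its value. Each literal thus has the form $e<_je'$.

For each clause, create terminals $r_0,r_1,r_2$, indexed modulo 3. For its $i$-th literal $e<_je'$, add a fresh copy of $\Gamma$ and the facts

$$e<_jy,\qquad x<_je',\qquad r_i<_lv,\qquad u<_lr_{i+1}.$$

If the literal is false in a solution, then $x<_je'<_je<_jy$. Hence $v<_lu$, and so $r_i<_lr_{i+1}$. Three false literals would give a cycle. So every solution encodes a satisfying assignment.

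Conversely, take a satisfying assignment. Place the variable terminals accordingly in an interval $A$ of $<_j$. Place the clause terminals in an interval $B$ of $<_l$, with $r_i<_lr_{i+1}$ for each false literal. If $j=l$, keep $A$ and $B$ disjoint and in the same order as the two pairs in $\pi$.

- For a true literal, put $y<_jx$ between $e$ and $e'$. Put $u$ just before $B$, and $v$ just after it.
- For a false literal, put $v<_lu$ between $r_i$ and $r_{i+1}$. Put $x$ just before $A$, and $y$ just after it.

No other placement is constrained from outside the copy of $\Gamma$. So we can complete the $n$-order of each copy to $\pi$ with one swap applied. Corollary 2.2 then gives a solution. ∎

For the next two lemmas, assume that no definable set has a corner.

To *wrap* an element $z$ is to add terminals $z^-,z^+$ with $z^-<_jz<_jz^+$ for all $j$. For an $n$-order $\pi$, let $\pi^\circ$ be obtained by replacing each $z$ by the consecutive pair $z^-z^+$ in each order.

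**Lemma 4.8 (Mixing Lemma).** *Let $S$ be definable, let $\pi_1,\pi_2\in S$, and let the set $A$ be an initial segment of the $j$-th order of both. Then $S$ contains the $n$-order obtained from $\pi_2$ by rearranging $A$, in the $j$-th order, as in $\pi_1$.*

*Proof.* Wrap all elements and project onto the wrappers, obtaining a definable set $S'$. We have $\pi^\circ\in S'$ if and only if $\pi\in S$.

Moving some $z^-$ to the left, or some $z^+$ to the right, preserves membership in $S'$. So every swap preserves it, except possibly one that turns $y^-z^+$ into $z^+y^-$.

Consider the $n$-orders in which the wrappers of $A$ come first in the $j$-th order. Write such an $n$-order as $(u,v)$, where $u$ is the $j$-th order on the wrappers of $A$. The part $v$ consists of the $j$-th order on the other wrappers, together with all other orders.

Fix $u_0$ and $v_0$ in which each order lists all its $z^-$ before all its $z^+$. Sorting any $u$ into $u_0$, or any $v$ into $v_0$, by swapping inverted adjacent pairs never uses the exceptional swap.

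Let $u_r,\dots,u_0$ be such a sorting sequence from the first part of $\pi_1^\circ$. Let $v_m,\dots,v_0$ be one from the second part of $\pi_2^\circ$. Every $(u_i,v_0)$ lies in $S'$, since it is reachable from $\pi_1^\circ$. Likewise every $(u_0,v_k)$ lies in $S'$.

If $(u_{i+1},v_k)$ and $(u_i,v_{k+1})$ lie in $S'$, then so does $(u_{i+1},v_{k+1})$, as otherwise it would be a corner. By induction $(u_r,v_m)\in S'$, which is the claim. ∎

Taking $A$ to be the whole set shows that the $n$ orders can be chosen independently in $S$.

**Lemma 4.9 (Direction Lemma).** *For each $j$, the following statement or its mirror image holds. For all definable $S$, all $\pi_1,\pi_2\in S$, and all initial segments $I$ of the $j$-th order of $\pi_1$, we have $I\cdot_j\pi_2\in S$.*

*Proof.* By independence, we may replace the other orders of $\pi_1$ by those of $\pi_2$, and fix them by facts. So only the $j$-th order matters.

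It suffices to treat $|I|=1$. Indeed, let $I=I'z$, and suppose inductively that $I'\cdot_j\pi_2\in S$. Force $I'$ to be a prefix by facts, project it away, and apply the one-element case to $z$.

Suppose that both one-element statements fail. Then we have:

- $\pi_1,\pi_2\in S$, on a set $B\cup\{z\}$, where $z$ is first in $\pi_1$, and moving $z$ to the front of $\pi_2$ leaves $S$;
- $\pi_1',\pi_2'\in S'$, on a set $B'\cup\{z\}$, where $z$ is last in $\pi_1'$, and moving $z$ to the back of $\pi_2'$ leaves $S'$.

Take $B$ and $B'$ disjoint. Conjoin $S$ and $S'$, require all of $B'$ to precede all of $B$, and project $z$ away.

The resulting set contains the order that arranges $B'$ as in $\pi_2'$ and $B$ as in $\pi_1$: place $z$ as in $\pi_2'$, before $B$. Symmetrically, it contains the order that arranges $B'$ as in $\pi_1'$ and $B$ as in $\pi_2$.

By the Mixing Lemma, it contains the order that arranges $B'$ as in $\pi_2'$ and $B$ as in $\pi_2$. But a witness $z$ must precede all of $B$ or follow all of $B'$. Both cases are excluded, a contradiction. ∎

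*Proof of Proposition 4.6.* By the Corner Lemma, it suffices to derive (T3) from the absence of corners. Fix $j$, and suppose the Direction Lemma holds for initial segments. Let $W$ carry $n$-orders $\pi,\omega$ and an initial segment $I$ of the $j$-th order of $\pi$.

Form a diagram with positions $W$ and empty kernel. List each patch on $W$ once for each pair $(s_1,s_2)$ of its maximal solutions of global type $a$, ordered by $\pi$ and $\omega$ respectively. Label a face $U$ by $(U,s_1(U),s_2(U))$.

Unfold the diagram. For each $z\in W$, add terminals $z^-,z^+$ that enclose, in every order, all elements of position $z$. Let $S$ be the set defined on these terminals. By (i), $S$ contains $\pi^\circ$ and $\omega^\circ$. By the Direction Lemma it contains $(I\cdot_j\omega)^\circ$.

Add this last $n$-order as facts, add the pin of $a$, and take a maximal solution. The copies chosen by (ii) define a $W$-operation that is a front splice. We conclude by Lemma 4.4. ∎

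### 4.4 Hardness from the Facts

**Proposition 4.10.** *If (T2) fails for a maximal global type $a$, then consistency is NP-hard.*

By Lemma 4.4, there is a finite $n$-ordered set $W$ that has no cyclic $W$-operation of arity $p$ for $a$. We fix this $W$.

#### 4.4.1 Choosing the Kernel

Let $K\subseteq W$, and let $b$ be a maximal type on $K$. Call a face *upper* if it contains $K$, and *lower* otherwise.

For each patch on $W$ that has $K$ as a face, consider its maximal solutions that are ordered as $W$ and give $K$ the type $b$. Partition them into *fibres* according to their types on the lower faces.

Let $\mathcal C(K,b)$ be the clone of the operations $f$ with two properties:

- $f$ acts on each fibre, as an idempotent operation on that fibre;
- the type that $f$ returns on an upper face $U$ depends only on $U$ and on the types of $U$ in the arguments.

The clone $\mathcal C(\emptyset,a)$ has no cyclic operation of arity $p$. Choose $(K,b)$, with $K$ as large as possible, such that $\mathcal C=\mathcal C(K,b)$ has none.

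If $c$ is cyclic on some fibres and $c'$ is cyclic on another, then applying $c'$ to the $p$ rotations of $c$ gives an operation that is cyclic on all of them. So there is a single fibre on which no $p$-ary member of $\mathcal C$ is cyclic. Tool 2 now gives a clone homomorphism $d$ from $\mathcal C$ to the projections.

#### 4.4.2 Transfer Lemma

The next lemma says that $d$ can be read without looking at any one chosen position outside $K$. It lets us replace these positions one at a time.

**Lemma 4.11 (Transfer Lemma).** *Let $i\in W\setminus K$. If $f,f'\in\mathcal C$ have the same arity and act in the same way on all upper faces that omit $i$, then $d(f)=d(f')$.*

*Proof.* Write $f\sim f'$ for this agreement. It is compatible with composition. Suppose the lemma fails. Identifying variables, we obtain binary operations $g\sim g'$ with $d(g)=1$ and $d(g')=2$.

*Step 1: a partial cyclic operation.* We define a cyclic operation $c$ on those $p$-tuples from a fibre that agree on all upper faces omitting $i$. There are three cases.

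- If $K\cup\{i\}$ is not a face of the patch, then the entries are equal, and we return their common value.
- If all entries give $K\cup\{i\}$ the same type $b'$, then they lie in one fibre for $(K\cup\{i\},b')$. We apply a fixed cyclic operation of $\mathcal C(K\cup\{i\},b')$, which exists by the choice of $K$.
- Otherwise, the types on $K\cup\{i\}$ form a non-constant $p$-tuple. As $p$ is prime, rotation acts freely on such tuples. So we can select an index in each of them, compatibly with rotation. We return the entry with the selected index.

The operation $c$ is idempotent. The type it returns on an upper face depends only on that face and on its types in the arguments.

*Step 2: a map that is constant modulo $\sim$.* Let $\mathcal C_3$ be the finite set of ternary operations of $\mathcal C$, with projections $y_1,y_2,y_3$. The clone acts on $\mathcal C_3$ by composition. A *polynomial* is a map $e:\mathcal C_3\to\mathcal C_3$ obtained from an operation of $\mathcal C$ by fixing all arguments but one. Call it *faithful* if $d(e(x))=d(x)$ for all $x$.

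The identity is faithful. As in tame congruence theory (Hobby & McKenzie, 1988), choose a faithful polynomial $e$ for which the set $V=e(\mathcal C_3)/{\sim}$ is as small as possible. For $x\in\mathcal C_3$, put

$$\psi_x(y)=e(g(y,x)),\qquad \psi'_x(y)=e(g'(y,x)).$$

The polynomial $y\mapsto\psi_x(e(y))$ is faithful, and its image modulo $\sim$ is contained in $V$. By minimality, $\psi_x$ permutes $V$.

Fix $v\in e(\mathcal C_3)$, let $N=|V|!$, and define the polynomial

$$e'(x)=\psi'_x\big(\psi_x^{N-1}(v)\big).$$

It is faithful, because $d(g')=2$. Since $g\sim g'$, we also have $e'(x)\sim\psi_x^N(v)\sim v$ for every $x$.

Put $h_k=e'(y_k)$ for $k=1,2,3$. Then $h_1\sim h_2\sim h_3$ and $d(h_k)=k$. Moreover, $h_k$ and $h_l$ become equal when the variables $y_k$ and $y_l$ are identified, because they come from the same polynomial.

*Step 3: the contradiction.* For $\alpha\in\{1,2,3\}^p$, let $f_\alpha=c(h_{\alpha_1},\dots,h_{\alpha_p})$. This is defined because $h_1\sim h_2\sim h_3$, and it belongs to $\mathcal C_3$ by Step 1. The value $d(f_\alpha)$ is invariant under rotating $\alpha$, and it equals $k$ for $\alpha=(k,\dots,k)$.

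Identify in $f_\alpha$ the two variables other than $y_k$. The resulting operation depends only on $\alpha^{-1}(k)$. Hence so does the truth value of $d(f_\alpha)=k$. Call this truth value $\chi_k(\alpha^{-1}(k))\in\{0,1\}$.

For every partition of $\{1,\dots,p\}$ into three possibly empty parts, we have

$$\chi_1(A_1)+\chi_2(A_2)+\chi_3(A_3)=1 .$$

Constant tuples show that $\chi_k(\emptyset)=0$. Taking one part empty then shows that the three $\chi_k$ are a single function $\chi$, and that $\chi(A)+\chi(\overline A)=1$. So $\chi$ is additive on disjoint sets, and exactly one singleton has value 1. This contradicts invariance under rotation. ∎

#### 4.4.3 Definition of the Reduction

Let $G_m$ be the following diagram, with positions $W$ and kernel $K$. It lists a patch once for each $m$-tuple $(s_1,\dots,s_m)$ from one of its fibres. It labels a face $U$ by $(U,s_1(U),\dots,s_m(U))$.

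Call a label *constant* if its $m$ types are equal. All lower faces have constant labels. Consider the solutions of $G_m$ that use maximal types, agree with the $n$-order of $W$, and give each constant label its own type. These are exactly the $m$-ary operations of $\mathcal C$.

We reduce from 3-colourability of graphs of maximum degree 4, which is NP-hard (Garey, Johnson, & Stockmeyer, 1976). Write $W\setminus K=\{i_1,\dots,i_r\}$. Given a graph, build a diagram $J$ from the following pieces. They all share $K$ and the labels of its subsets.

- For each vertex, take a fresh copy of $G_3$.
- For each edge $(v,v')$, take a fresh copy of $G_6$. Index its coordinates by the six pairs $(k,k')$ of distinct colours.
- For each edge and each of its endpoints, take a chain $H_0,\dots,H_r$ of copies of $G_3$, where $H_0$ is the copy of the endpoint. The copies $H_{t-1}$ and $H_t$ share all positions except $i_t$, and all labels of faces that omit $i_t$.
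- Identify the positions of $H_r$ with those of the edge copy. For the endpoint $v$, identify each label $(U,t_1,t_2,t_3)$ of $H_r$ with the label $(U,(t_k)_{(k,k')})$. For the endpoint $v'$, use $t_{k'}$ in place of $t_k$.

Every position outside $K$ is replaced along each chain. So it occurs in one vertex copy or one edge copy, and in at most four chains. The degree of $J$ is therefore bounded independently of the graph.

Compute $\widehat J$. Glue the appropriate pin onto every face with a constant label. For any two elements whose positions are copies of distinct members of $W$, add the order facts that hold in $W$. This gives an instance $F$ in polynomial time.

#### 4.4.4 Correctness Proof for the Reduction

Suppose the graph has a proper colouring. On the copy of each vertex and on its chains, use the projection onto its colour. On the copy of each edge, use the projection onto its pair of colours. These choices respect all identifications, so they give a solution of $J$. By (i) and Corollary 2.2, the instance $F$ is consistent.

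Conversely, suppose $F$ is consistent, and take a maximal solution. Choose copies by (ii). On these copies, the type of an upper face depends only on its label. The same is true for lower faces, because of the pins. So each copy of $G_3$ or $G_6$ receives an operation of $\mathcal C$.

Colour each vertex by the $d$-value of its operation. By the Transfer Lemma, the $d$-value is constant along each chain. The operation of an edge has some $d$-value $(k,k')$, with $k\ne k'$. The operations at the ends of its two chains arise from it by identifying variables, and so have $d$-values $k$ and $k'$. Hence the colouring is proper. This proves Proposition 4.10. ∎

### 4.5 Concluding the Proof of Theorem 2.5

If $(\Sigma,Q)$ is not tame, then by Proposition 4.5 the maximal types violate (T2) or (T3). Propositions 4.6 and 4.10 then give Theorem 4.1. Together with Theorem 3.1 and membership of consistency in NP, this proves the dichotomy.

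It remains to decide tameness. The realizability of a candidate typing on a set of elements is expressed by an existential sentence that asserts some covered CQs on each face and denies the others. The negations are base-guarded, so this sentence belongs to the base-covered guarded negation fragment. Its satisfiability over linear orders is decidable (Amarilli et al., 2018, Theorem 4.1).

We can thus compute all types, and all solutions of the finitely many patches up to renaming. Only finitely many candidates for $\mathcal T$ and for the local operations remain to be checked. ∎

## 5. Conclusion

We have classified the data complexity of query answering over linear orders for base-covered frontier-guarded rules, with or without disjunction, and base-covered queries. Unless P = NP, the tractable cases are exactly those solved by greedy ordering combined with finite-domain constraint solving.

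The classification does not extend, as proved here, to the whole base-covered guarded negation fragment or to inputs restricted to part of the signature. In both settings an instance may be unable to assert the information in a type, and our proof of the Pinning Lemma needs this ability. We also leave open entailment over finite models, and the exact complexity of deciding tameness.

## Appendix A. Details about Gluing (Proof of Lemma 2.1)

Let $M$ be a union of models $M_i$, with linear orders extending theirs. A match in $M$ of a covered CQ splits into covered *pieces* $q_i$, each matched in $M_i$. To see this, assign each base atom to a model containing its image, and each order atom to the piece of a base atom covering it.

Say that the match *retracts* to $M_i$ if the CQ has a match in $M_i$ that agrees with it on all variables mapped into $M_i$. Suppose that every match of a covered CQ with at most $w$ variables retracts to every $M_i$. Then guarded sets keep their types. Also, $M$ is a model: retract a match of a rule body to a model $M_i$ containing the image of its guard, and find the head there.

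For (a), let $U$ be the shared set. The piece $q_2$, with its variables mapped into $U$ held fixed, belongs to the type of $U$. So it can be matched in $M_1$, which gives the retraction to $M_1$. The other direction is symmetric.

For (b), a model containing $F$ clearly induces a solution. Conversely, take a solution. For each face $U$, let $M_U$ be a model realizing the typing on $U$, renamed so that its elements outside $U$ are fresh. Let $M$ be the union of $F$ and all the $M_U$, with orders extending theirs and those of the solution.

Consider a match in $M$ with at most $w$ variables, and let $Y$ be the set of elements of $F$ in its image. Let $h$ realize the typing on $Y$ in a model $M'$. Each piece $q_V$ belongs to the type of the face $V\cap Y$. So it has a match in $M'$ that agrees with $h$ on the variables mapped into $Y$.

Now fix $U$. The matches of the pieces $q_V$ with $V\neq U$ combine into a match in $M'$ of their conjunction. This conjunction, with its variables mapped into $U$ held fixed, therefore belongs to the type of $U\cap Y$. So it can be matched in $M_U$. Together with $q_U$, this is the required retraction. ∎

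## Appendix B. Details about Unfolding (Proof of Lemma 4.3)

We use the partite construction of Nešetřil and Rödl (1989), iterated as by Hubička and Nešetřil (2019) to remove unintended small configurations. The usual construction copies the whole structure at each step. We copy only a neighbourhood, which keeps the size polynomial.

### B.1 One Round

Two positions outside $K$ are *adjacent* if they occur in a common listed patch. A *picture* is a union of copies of listed patches, sharing $K$, in which positions and labels are well defined. The first picture has one copy of each listed patch, and these copies are disjoint outside $K$.

A *round* performs the following step once for each label $\lambda$ whose face strictly contains $K$. Write this face as $K\cup\rho$, with $\rho$ disjoint from $K$.

Let $E$ be the set of faces of the current picture that are labelled $\lambda$. Take $N$ from Tool 3, with the types as colours. A *line* is a word $\ell\in(E\cup\{*\})^N$ containing at least one $*$. For an element $v$ of position $z$, define $\iota_\ell(v)$ as follows.

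1. If $z\in\rho$, it is the word obtained from $\ell$ by replacing each $*$ by $v$, and each letter by its element of position $z$.
2. If $z\notin K\cup\rho$ is within distance $w$ of $\rho$, it is the pair $(v,\ell)$.
3. Otherwise it is $v$.

Each $\iota_\ell$ is injective. The new picture is the union of the images of the old one under all the $\iota_\ell$.

**Claim.** *If $\iota_\ell(U)=\iota_{\ell'}(U')$ and $U'$ is a face, then $U$ is a face with the same label.*

*Proof.* If $U'$ has an element of the second kind, then $\ell=\ell'$ and $U=U'$. If all its elements are of the third kind, then again $U=U'$. In the remaining case, all its positions lie in $K\cup\rho$.

In that case, if $\ell$ and $\ell'$ have a $*$ at a common coordinate, then $U=U'$. If not, look at one $*$ of each line. This shows that $U$ and $U'$ are both subsets of faces in $E$. They have the same positions, so they have the same label. ∎

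Thus labels are well defined in the new picture, and the image of each $\iota_\ell$ contains no additional faces.

*Property (ii) for one round.* Take a typing of the new picture. Each word in $E^N$ determines a face labelled $\lambda$; colour the word by the type of this face. A monochromatic line gives a copy of the old picture in which all faces labelled $\lambda$ have the same type. Going backwards through the steps, we reach a copy of the first picture in which this holds for all processed labels. The face $K$ is never duplicated.

*Size.* Since the degree is bounded, we can divide the labels into a bounded number of classes, so that the sets $\rho$ within a class are at distance more than $2w+2$. Process one class after another.

Within a class, each listed patch is affected by at most one step. That step multiplies its number of copies by at most the number of lines, which is bounded in terms of $|E|$. So after the round, each listed patch has a bounded number of copies. The round takes polynomial time, and its output has bounded degree.

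### B.2 Iterating the Construction

Let $J_0$ be the output of one round on $J$. View it as a diagram whose positions are its elements and whose listed patches are its copies, with each face as its own label. Let $J_1$ be the output of a round on $J_0$, and continue up to $\widehat J=J_w$.

Positions, labels and property (ii) compose across rounds, and the total time is polynomial. It remains to prove (i).

Fix a solution of $J$, and type all pictures through their labels. We show by induction on $k$ that the typing of $J_k$ is realizable on $K\cup Y$ whenever $|Y|\le k$. For $k=0$ this holds because $K$ is a face of a listed patch.

For $k\geq1$, we prove it for each picture in the round from $J_{k-1}$ to $J_k$. For the first picture it follows from Lemma 2.1(a), gluing along $K$.

Now consider a step for $K\cup\rho$, and a set $Y$ of at most $k$ elements of the new picture outside $K$. Gluing along $K$ again, we may assume that $Y$ is connected through faces. There are three cases.

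*No element of $Y$ has its position in $\rho$.* Forgetting lines maps $K\cup Y$ into the old picture, preserving faces and types. We conclude by induction on the steps.

*All elements of $Y$ have their positions in $\rho$.* Taking positions maps $K\cup Y$ into the single face $K\cup\rho$ of $J_{k-1}$, on which the typing is realizable.

*Otherwise,* connectivity implies that every element of $Y$ is of the first or second kind, and some element has the form $(v,\ell)$. Let $Y_1$ be the part of $Y$ in the image of $\iota_\ell$. If $Y_1=Y$, we conclude by the Claim and induction on the steps.

If $Y_1\neq Y$, let $Y_2$ be $Y$ without its elements of the form $(v',\ell)$. Both $Y_1$ and $Y_2$ have fewer than $k$ elements. Every face inside $K\cup Y$ lies inside $K\cup Y_1$ or inside $K\cup Y_2$. The elements of $Y_1\cap Y_2$ have their positions in $\rho$.

By induction on $k$, the typing of $J_{k-1}$ is realizable on the positions of $K\cup Y_1$, and on those of $K\cup Y_2$. The positions of $K\cup(Y_1\cap Y_2)$ form a face of $J_{k-1}$. Glue the two realizations along this face by Lemma 2.1(a). Composing with the position map realizes the typing on $K\cup Y$.

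This completes the induction, and the case $k=w$ gives (i). ∎
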